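\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm, graphicx}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm,algorithmic}

\newcommand{\BSR}{\mathrm{BSR}}
\newcommand{\BPB}{\mathrm{BPB}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbJ}{\mathbb{J}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}

\begin{document}
\title{Imitating Any Best Arm Identification Policy\\ by Peer-independent Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Bayesian bandit, a peer-independent policy decides whether to keep pulling an arm from the rewards of that arm alone. We ask whether such a policy can imitate an arbitrary adaptive one, and show that it can. Take any independent priors, any reward distributions, and any policy that makes at most $T_0$ pulls, at most $R$ on each arm and exactly $R$ on the arm it recommends. For every $L\ge 1$, some peer-independent policy on the same arms uses $R$ batches and at most $LT_0$ pulls on average, and with probability $1-e^{-L}$ returns a surviving arm with exactly the law of the original recommendation. Bayesian simple regret therefore grows by at most $e^{-L}$. If the original budget holds only in expectation, the probability becomes $1-1/(eL)$. Both probabilities are best possible for every $L$. For Bernoulli arms with a common prior, a concave program with $O(R^2)$ variables attains the regret guarantee.
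\end{abstract}

\section{Introduction}\label{sec:intro}

In best arm identification (BAI), a learner samples $K$ arms with unknown means $\mu_1,\dots,\mu_K$ and then recommends an arm $\wh j$ \citep{BMS09}. Let $\mu^*=\max_j\mu_j$. When the means are drawn from a prior, the usual measures of quality are the {\it Bayesian simple regret} $\BSR=\E(\mu^*-\mu_{\wh j})$, the probability $\Prob(\mu_{\wh j}\ge\mu_0)$ of meeting a target $\mu_0$, and the probability $\BPB=\Prob(\mu_{\wh j}=\mu^*)$ of finding the best arm. They are weighed against the {\it total sampling cost} $T$.

Standard algorithms compare arms while sampling them. \citet{Cao23} call such policies {\it peer-dependent}. For batched problems with many arms they propose {\it peer-independent} policies, which keep or eliminate each arm according to its own rewards. These policies need no communication until sampling ends, and the arms can be run in parallel or one after another. \citet{Cao23} obtain them from a linear program (LP), derived by averaging a peer-dependent policy over the states of all arms but one. They leave open how far apart the two optimization problems are.

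Their averaging step turns a {\it given} policy into a peer-independent one, and this suggests a question that involves no objective at all. {\it Can every policy be converted into a peer-independent policy whose recommendation has the same law, and at what cost?} Such a conversion would transfer every guarantee about the quality of the recommended arm at once.

Averaging alone is not such a conversion. It preserves the behavior of each arm but loses the fact that some arm is always kept, and it can eliminate all arms with probability close to $1/e$. Multiplying the averaged pulling probabilities by $L$ can still leave a failure probability of order $1/L$. The difficulty lies in rare events. When no arm looks promising, a peer-dependent policy can move its whole budget to a fallback, and then to a fallback for that fallback. A peer-independent policy cannot tell whether these events have occurred, so it must prepare for all of them in advance. We show that one copy of the budget pays for each factor of $e$ in rarity.

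\smallskip
\noindent\textbf{Contributions.} We prove the following.
\begin{enumerate}
\item[] 1) Every policy can be imitated by a peer-independent one (Theorem \ref{thm:main}). With $L$ times the budget, the imitation fails with probability $e^{-L}$ if the original budget is hard, and $1/(eL)$ if it holds in expectation. The only assumption on the arms is independence. Priors may differ between arms, and rewards may be continuous.
\item[] 2) Both failure probabilities are optimal for every $L\ge1$, already for Bernoulli arms with a common prior (Theorem \ref{thm:sharp}). The overhead remains logarithmic in the inverse loss if eliminated arms may be recommended (Theorem \ref{thm:free}).
\item[] 3) For Bernoulli arms with a common prior, a concave objective on the flow constraints of \citet{Cao23} gives a policy whose regret is within $e^{-L}$ of the Bayes-optimal peer-dependent regret (Corollary \ref{coro:cp}). A separate construction preserves $1-\BPB$ up to a factor of three and an additive $2e^{-L}$ (Theorem \ref{thm:pb}).
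\end{enumerate}

\subsection{Related Work}

\textbf{Batched BAI.} Peer-dependent algorithms are given by \citet{Jun16}, \citet{Agarwal17} and \citet{Komiyama21}. The bounds of \citet{Cao23} are stated in terms of the parameters of their LP, and make no comparison with peer-dependent policies.

\noindent\textbf{Budgeted Bayesian bandits.} The closest guarantees for general priors come from scheduling the single-arm policies of an LP relaxation. \citet{GM13} obtain essentially $1/3$ of the optimal value. \citet{Guha26} obtains $(1-e^{-2})/2$, and $1-1/e-o(1)$ in an asymptotic regime. These algorithms are efficient and keep the original hard budget, and our results do not replace them at that budget. However, a constant fraction of the value says little about regret, and no increase in budget brings the ratio to the LP close to one. For example, if each arm has mean 1 with probability $1/K$ and mean 0 otherwise, the LP with budget $K$ has value 1, while $\E\mu^*\to1-1/e$. Fixed allocations do not suffice either. With $L$ times the budget they may earn only an $O(\sqrt{L/K})$ fraction of the optimum \citep[Theorem 4.1]{GM08}. Table \ref{tab:lit} compares these results with ours.

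\begin{table}[h]
\resizebox{\textwidth}{!}{
\begin{tabular}{|cccc|}
\hline
\textbf{Article} & \textbf{Policy} & \textbf{Budget} & \textbf{Fraction of optimal value}\\ \hline
\citet{GM08} & fixed allocation & $LT_0$ & $O(\sqrt{L/K})$ in the worst case\\ \hline
\citet{GM13} & scheduled single-arm rules & $T_0$ & $1/3-\epsilon$\\ \hline
\citet{Guha26} & scheduled single-arm rules & $T_0$ & $0.43$; $1-1/e$ in a limiting regime\\ \hline
\citet{Cao23} & peer-independent first stage & set by the LP & not compared\\ \hline
This paper & peer-independent & $LT_0$ on average & $1-e^{-L}$, for all utilities at once\\ \hline
\end{tabular}}
\caption{Guarantees against adaptive policies with hard budget $T_0$. In the last row, $T_0$ includes $R$ pulls of the recommended arm, which at most doubles it.}
\label{tab:lit}
\end{table}

\noindent\textbf{Stochastic probing.} When one pull reveals an arm, the expected maximum is submodular, and non-adaptive probing earns $1-1/e$ of the adaptive optimum \citep{AN16}. Bounds of the form $1-e^{-L}$ are familiar from greedy algorithms for submodular and adaptive submodular objectives \citep{GK11}. The value of repeated pulls is not submodular in general. For the expected minimum, \citet{GGM10} use a larger budget to approximate the best non-adaptive policy, and \citet{WGW22} use one to approximate the best adaptive policy adaptively.

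\noindent\textbf{Reduced forms.} The law of the recommended arm is what auction theory calls a reduced form. \citet{Border91} characterized the feasible ones, and we use his separation argument in the last step of our main proof. \citet{DKQ19} show that every feasible reduced form can be implemented by independent random scores, or ``dice'', when all types are known for free. The clocks in our construction are dice in this sense. Our contribution is to find dice that can be rolled while most rewards stay unobserved.

Three other ingredients have precedents. Running an adaptive policy on simulated data is standard for adaptivity gaps \citep{GNS17}. Reweighting in continuous time toward the outcomes not yet covered resembles continuous greedy \citep{CCPV11}. Our use of a stationary distribution recalls \citet{BM07}.

\section{Policies and the Imitation Framework}\label{sec:framework}

\subsection{Problem Setup}\label{subsec:setup}

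Fix $K\ge2$ and $R\ge1$. Arm $j$ has a mean $\mu_j\in[0,1]$ and a reward sequence $X_j\in\mathbb R^R$, whose $r$th entry is revealed by its $r$th pull. The pairs $(\mu_j,X_j)$ are independent and have known laws. Let $\nu_j$ be the law of $X_j$, let $\bfX=(X_1,\dots,X_K)$, and let $\bbS=\{1,\dots,K\}\times\mathbb R^R$. All sets and functions are Borel measurable.

A {\it policy} $\cA$ pulls arms in any order, using the rewards seen so far and an independent random seed. It pulls each arm at most $R$ times and recommends an arm $\wh j$. We require that {\it the recommended arm has been pulled $R$ times}. This holds automatically for an $R$-batch elimination policy that recommends a survivor. For any other learner we append the missing pulls and count them in the cost $T$, which adds at most $R$. In particular, an unrestricted learner with budget $n$ is covered by taking $R=n$ and $T\le2n$.

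\subsection{Peer-dependent Policies}

Suppose $\bfX=\bfx$. For $0\le r<R$, let $f_{j,r}(\bfx)$ be the probability over the seed that $\cA$ pulls arm $j$ more than $r$ times. Let $f_{j,R}(\bfx)$ be the probability that $\cA$ recommends $j$. Then
\begin{itemize}
\item[(F1)] $f_{j,r}$ depends on $x_j$ only through its first $r$ entries;
\item[(F2)] $1\ge f_{j,0}\ge f_{j,1}\ge\dots\ge f_{j,R}\ge0$;
\item[(F3)] $\sum_j f_{j,R}=1$.
\end{itemize}
Also $\E(T\mid\bfX)=\sum_j\sum_{r<R}f_{j,r}(\bfX)$. These are the only properties of $\cA$ that we use. They hold, for example, for sequential halving \citep{KKS13} and for the Bayes-optimal dynamic program.

We speak of the {\it symmetric case} when the arms are identically distributed and permuting the sequences permutes the $f_{j,r}$ accordingly. For identically distributed arms, relabeling the arms at random makes any policy symmetric and does not change the law of $(T,X_{\wh j},\mu_{\wh j})$.

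\subsection{Peer-independent Policies}

A {\it peer-independent policy} is given by functions $1\ge c_{j,0}\ge\dots\ge c_{j,R-1}\ge0$ on $\mathbb R^R$, where $c_{j,r}$ depends only on the first $r$ entries. It is run by Algorithm \ref{alg:run}. Thus an arm that has been pulled $r\ge1$ times is pulled again with probability $c_{j,r}/c_{j,r-1}$. An arm is recommended only after all sampling has ended. Primes, as in $T'$, $\wh j'$ and $\BSR'$, refer to the peer-independent policy.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE Draw independent $U_1,\dots,U_K$ uniformly from $(0,1)$, and set $\bbJ_0=\{1,\dots,K\}$.
\FOR{$r=1$ to $R$}
\STATE Set $\bbJ_r=\{j\in\bbJ_{r-1}:U_j\le c_{j,r-1}(X_j)\}$, and pull each arm of $\bbJ_r$ once.
\ENDFOR
\STATE Return the survivors $\bbJ_R$ with their reward sequences.
\end{algorithmic}
\caption{Peer-independent elimination}
\label{alg:run}
\end{algorithm}

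\subsection{The Imitating Policy}\label{subsec:construction}

Assume for now that, for some $\gamma>0$,
\begin{equation}\label{eq:gamma}
\gamma\le f_{j,r}\le1-\gamma\quad\text{for all } j,r.
\end{equation}
Appendix \ref{app:main} removes this assumption by a limit. Give arm $j$ an independent clock that rings at rate $\lambda_j^t(X_j)$, where $t\ge0$ is an artificial time. Put
\[
y_j^t(x)=\exp\Big\{-\int_0^t\lambda_j^s(x)\,ds\Big\},\qquad G_j(t)=\int y_j^t\,d\nu_j,\qquad d\nu_j^t=\frac{y_j^t}{G_j(t)}\,d\nu_j .
\]
Then $\prod_j\nu_j^t$ is the law of $\bfX$ given that no clock has rung by time $t$. We write $\E_t$ for expectation under this law. The notation $\E_t(\,\cdot\mid X_j=x)$ means that the other sequences are integrated out, so it is defined for every $x$. We choose the rates so that, for all $t$, $j$ and $x$,
\begin{align}
\sum_i\E_t\,\lambda_i^t(X_i)&=1,\label{eq:rate}\\
\lambda_j^t(x)&=\E_t\Big\{f_{j,R}(\bfX)\sum_i\lambda_i^t(X_i)\;\Big|\;X_j=x\Big\}.\label{eq:stat}
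\end{align}
Lemma \ref{lem:rates} shows that such rates exist. By \eqref{eq:rate}, the first ring occurs at a standard exponential time. By \eqref{eq:stat}, given that time, the arm that rings has the same law as the arm that $\cA$ recommends.

A clock depends on the whole reward sequence, so reading it seems to require $R$ pulls. We avoid this by building faster clocks that depend on fewer rewards. For $0\le r\le R$, define
\[
q_{j,r}^t(x)=\E_t\{f_{j,r}(\bfX)\mid X_j=x\},\qquad
b_{j,r}^t(x)=\E_t\Big\{f_{j,r}(\bfX)\sum_{i\ne j}\lambda_i^t(X_i)\;\Big|\;X_j=x\Big\}.
\]
Equation \eqref{eq:stat} reads $\lambda_j^t=b_{j,R}^t/(1-q_{j,R}^t)$. We use the same formula at every depth, and set
\begin{equation}\label{eq:c}
y_{j,r}^t=\exp\Big(-\int_0^t\frac{b_{j,r}^s}{1-q_{j,r}^s}\,ds\Big),\qquad
c_{j,r}^t=1-y_{j,r}^t\,(1-q_{j,r}^t).
\end{equation}
By (F1), $c_{j,r}^t$ depends only on the first $r$ rewards. By (F2), $q_{j,r}^t$ and $b_{j,r}^t$ are non-increasing in $r$. Hence
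\begin{equation}\label{eq:mono}
y_{j,0}^t\le\dots\le y_{j,R}^t=y_j^t,\qquad 1\ge c_{j,0}^t\ge\dots\ge c_{j,R}^t\ge0 .
\end{equation}
So $c^t=(c_{j,r}^t)_{j,\,r<R}$ is a peer-independent policy. At $t=0$ it is the averaged policy of \citet{Cao23}, written in terms of reward histories.

\subsection{A Concave Program for Bernoulli Bandits}\label{subsec:cp}

Suppose the rewards are conditionally i.i.d.\ Bernoulli, and the means have a common prior $\pi$ with $\pi((0,1))>0$. Let $u\ge0$ be a non-decreasing utility on $[0,1]$. Write $m(r,s)=\E(\mu\mid r,s)$ for the posterior mean after $s$ successes in $r$ pulls. Put $w(s)=\E\{u(\mu)\mid R,s\}$ and $w(-1)=0$. The function $w$ is non-decreasing, because the binomial family has monotone likelihood ratio.

Let $P(r,s)$ be the probability that an arm reaches state $(r,s)$, and let $z(r,s)$ be the probability that it is pulled from there. The program {\bf CP-ind} is
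\begin{align*}
\max\quad&\Phi=\sum_{s=0}^R\{w(s)-w(s-1)\}\Big[1-\Big\{1-\sum_{s'\ge s}P(R,s')\Big\}^K\Big]\\
\text{s.t.}\quad&P(0,0)=1,\qquad 0\le z(r,s)\le P(r,s),\\
&P(r+1,s)=z(r,s-1)\,m(r,s-1)+z(r,s)\{1-m(r,s)\},\\
&K\sum_{r=1}^R\sum_{s=0}^rP(r,s)\le LT_0 ,
\end{align*}
where $0\le r<R$ and terms with indices out of range are zero. The flow constraints are equivalent to those of \citet{Cao23}. The objective is concave, and the program has $O(R^2)$ variables for every $K$. Its solution gives the pulling probabilities $a(r,s)=z(r,s)/P(r,s)$ on reachable states.

\section{Theoretical Results}\label{sec:theory}

\subsection{Imitation and Its Sampling Cost}

For a random variable $Y\ge0$ and $0<p\le1$, let
\[
\CVaR_p(Y)=\sup\{\E(ZY):0\le Z\le1/p,\ \E Z=1\},
\]
which is the mean of the upper $p$-tail of $Y$. For $0<\eta\le1$, define
\[
C_\eta(Y)=\E Y+\int_\eta^1\CVaR_p(Y)\,\frac{dp}{p},\qquad
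\Psi_\eta(\delta)=\begin{cases}\delta,&\eta\le\delta\le1,\\ \eta\,e^{\delta/\eta-1},&0\le\delta<\eta.\end{cases}
\]

\begin{theorem}\label{thm:main}
For every policy $\cA$ and every $\eta\in(0,1]$, there is a peer-independent policy with the following properties.
\begin{enumerate}
\item[(i)] $\E T'\le C_\eta(T)$. Moreover $\E|\bbJ_r|\le C_\eta(B_r)$ for $1\le r\le R$, where $B_r$ is the number of arms that $\cA$ pulls at least $r$ times.
\item[(ii)] For every $A\subset\bbS$, if $\delta=\Prob\{(\wh j,X_{\wh j})\notin A\}$, then
\[
\Prob\{(j,X_j)\notin A\text{ for all }j\in\bbJ_R\}\le\Psi_\eta(\delta).
\]
\item[(iii)] There is a randomized rule that sees only the survivors and their rewards, selects a survivor $\wh j'$ with probability $1-\eta/e$, and otherwise abstains. Given that it selects, $(\wh j',X_{\wh j'},\mu_{\wh j'})$ has the same law as $(\wh j,X_{\wh j},\mu_{\wh j})$.
\end{enumerate}
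In the symmetric case, all arms can be given the same functions $c_{j,r}$.
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix \ref{app:main}. One policy satisfies (ii) for all sets $A$, and it loses nothing on any set that $\cA$ misses with probability at least $\eta$.

If $T\le T_0$, then $C_\eta(T)\le T_0\{1+\log(1/\eta)\}$. In general $\CVaR_p(T)\le\E T/p$, so $C_\eta(T)\le\E T/\eta$. Taking $\eta=e^{1-L}$ and $\eta=1/L$ respectively, and recommending a uniformly random arm after an abstention, gives the following.

\begin{coro}\label{coro:budget}
Let $L\ge1$. Put $\epsilon=e^{-L}$ if $T\le T_0$ almost surely, and $\epsilon=1/(eL)$ if only $\E T\le T_0$. Some peer-independent policy with $\E T'\le LT_0$ imitates $\cA$ as in Theorem \ref{thm:main}(iii), with abstention probability $\epsilon$. It satisfies
\[
\E\,u(\mu_{\wh j'})\ge(1-\epsilon)\,\E\,u(\mu_{\wh j})\quad\text{for all }u\ge0,\qquad\text{and}\qquad\BSR'\le\BSR+\epsilon .
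\]
\end{coro}

Thus, for any prior, a policy with a hard budget and regret $\rho\le1/e$ has a peer-independent counterpart with regret at most $2\rho$ and $\log(1/\rho)$ times the budget. The new cost is also concentrated. It is a sum of independent terms in $[0,R]$, so $\E e^{T'/R}\le\exp\{(e-1)\E T'/R\}$. Since $R\le T_0$, this gives $\Prob(T'\ge eLT_0)\le e^{-L}$.

\subsection{Confidence and Regret}

We do not claim that \eqref{eq:c} can be computed efficiently. In the Bernoulli model its existence is enough, because CP-ind optimizes over all peer-independent policies that treat the arms alike.

\begin{coro}\label{coro:cp}
In the setting of Section \ref{subsec:cp}, let $L\ge1$, and let $\mathrm{OPT}$ be the supremum of $\E u(\mu_{\wh j})$ over all policies with $T\le T_0$. Run the policy given by CP-ind, and recommend a survivor with the largest cumulative reward, or any arm if none survives. Then
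\[
\E T'\le LT_0\qquad\text{and}\qquad\E\,u(\mu_{\wh j'})\ge(1-e^{-L})\,\mathrm{OPT}.
\]
\end{coro}

With $u(\mu)=\mu$, the regret exceeds the Bayes-optimal regret by at most $e^{-L}$. With $u(\mu)=\one\{\mu\ge\mu_0\}$, the same holds for the probability of missing the target.

The quantity $\BPB$ depends on the arms that are not recommended, so Theorem \ref{thm:main} does not cover it. A different reweighting does.

\begin{theorem}\label{thm:pb}
Suppose each $\mu_j$ has a continuous distribution function, and $\cA$ satisfies $T\le T_0$. For every $L\ge1$, there is a peer-independent policy with $\E T'\le(2L+1)T_0$ that keeps the best arm with probability at least $\BPB-e^{-L}$. With a suitable recommendation rule,
\[
1-\BPB'\le3(1-\BPB)+2e^{-L}.
\]
\end{theorem}

Appendix \ref{app:regret} contains the proofs of Corollary \ref{coro:cp} and Theorem \ref{thm:pb}.

\subsection{Lower Bounds}

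Neither value of $\epsilon$ in Corollary \ref{coro:budget} can be reduced, even if different arms use different rules.

\begin{theorem}\label{thm:sharp}
Fix $L\ge1$ and $\zeta>0$. Each of the following holds for some Bernoulli bandit with a common prior and some $T_0$.
\begin{enumerate}
\item[(a)] A policy with $T\le T_0$ has $\BSR=0$. Every peer-independent policy with $\E T'\le LT_0$ that recommends either a survivor or a uniformly random arm has $\BSR'\ge e^{-L}-\zeta$.
\item[(b)] For some $\mu_0$, a policy with $\E T\le T_0$ has $\Prob(\mu_{\wh j}<\mu_0)\le\zeta$. Every peer-independent policy with $\E T'\le LT_0$ has $\Prob(\mu_{\wh j'}<\mu_0)\ge1/(eL)-\zeta$ under every recommendation rule.
\end{enumerate}
\end{theorem}

Part (a) relies on the convention that a survivor costs $R$ pulls. The next result drops this convention for both learners.

\begin{theorem}\label{thm:free}
Fix $\zeta\in(0,1)$. For every large integer $\ell$, there are independent Bernoulli arms, with different priors, and a learner that makes at most $T_0$ pulls (with none appended) such that the following holds. Every peer-independent policy with $\E T'\le(1-\zeta)\ell\,T_0$ satisfies, under every recommendation rule,
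\[
\Prob(\mu_{\wh j'}<1)\ge\Prob(\mu_{\wh j}<1)+e^{-\ell}.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}. Appending pulls at most doubles a budget. So if both learners may recommend any arm, the worst-case loss in a $[0,1]$-valued utility at $L\ge2$ times a hard budget lies between $e^{-(1+o(1))L}$ and $e^{-L/2}$.

\section{Conclusion}

With independent arms and a known prior, the recommendation of any policy can be reproduced in law without comparing arms during sampling. The failure probability at $L$ times the budget is exactly $e^{-L}$ in the worst case for a hard budget, and exactly $1/(eL)$ for an expected budget.

Some questions remain open. We have not determined the constant in the exponent when eliminated arms may be recommended, nor whether the factor three in Theorem \ref{thm:pb} is needed. Our construction also relies on there being a single recommended arm, and it would be useful to extend it to policies that recommend a set.

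\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The three lemmas below assume \eqref{eq:gamma}.

\begin{lemma}\label{lem:rates}
There are rates $0\le\lambda_j^t\le1/\gamma$, continuous in $t$ for the supremum norm, that satisfy \eqref{eq:rate} and \eqref{eq:stat} for all $t\ge0$. In the symmetric case they do not depend on $j$.
\end{lemma}

\begin{proof}
Let $\mathbb B$ be the Banach space of bounded measurable functions on $\bbS$ with the supremum norm. For $\Lambda\in\mathbb B$, let $\nu_j^\Lambda$ be the probability measure proportional to $e^{-\Lambda_j}\nu_j$. Write $\E_\Lambda$ for expectation under $\prod_j\nu_j^\Lambda$.

Define a Markov kernel $M$ on $\bbS$ as follows. From $(i,x')$, set $X_i=x'$ and draw each other sequence $X_k$ independently from $\nu_k^\Lambda$. Then choose $j$ with probability $f_{j,R}(\bfX)$, which is possible by (F3), and move to $(j,X_j)$.

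From every state, the next state belongs to arm 2 with probability at least $\gamma$. From every state of arm 2, the chain moves to $(1,dx)$ with probability at least $\gamma\,\nu_1^\Lambda(dx)$. Hence $M^2$ contracts the total variation distance $d$ by a factor $1-\gamma^2$, and $M$ has a unique stationary law $\sigma$.

A step that stays at the same arm leaves the state unchanged. Stationarity therefore reads
\[
\sigma(j,dx)=q_j(x)\,\sigma(j,dx)+b_j(x)\,\nu_j^\Lambda(dx),
\]
where
\[
q_j(x)=\E_\Lambda(f_{j,R}\mid X_j=x),\qquad b_j(x)=\sum_{i\ne j}\int\E_\Lambda(f_{j,R}\mid X_j=x,X_i=x')\,\sigma(i,dx').
\]
Here $q_j\le1-\gamma$ and $b_j\le1$. Define $\lambda_j[\Lambda]=b_j/(1-q_j)\in[0,1/\gamma]$. Then $\sigma(j,dx)=\lambda_j[\Lambda](x)\,\nu_j^\Lambda(dx)$. Since $\sigma$ has mass one, \eqref{eq:rate} holds under $\E_\Lambda$. Substituting this form of $\sigma$ into $b_j$ gives \eqref{eq:stat} under $\E_\Lambda$, for every $x$.

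We claim that $\Lambda\mapsto\lambda[\Lambda]$ is Lipschitz on $\mathbb B$. Let $\|\Lambda-\tilde\Lambda\|=\theta$. The density of $\nu_j^{\tilde\Lambda}$ with respect to $\nu_j^\Lambda$ is at least $e^{-2\theta}$, so these measures are within distance $2\theta$. From any starting state, the laws after two steps of $M$ and of $\tilde M$ are then within distance $4K\theta$. Thus
\[
d(\sigma,\tilde\sigma)\le(1-\gamma^2)\,d(\sigma,\tilde\sigma)+4K\theta,
\]
and $d(\sigma,\tilde\sigma)\le4K\theta/\gamma^2$. It follows that $q_j$ and $b_j$ are Lipschitz in $\Lambda$ for the supremum norm. So is $\lambda_j$, because $1-q_j\ge\gamma$.

By the Picard--Lindel\"of theorem in $\mathbb B$, the equation $\frac{d}{dt}\Lambda^t=\lambda[\Lambda^t]$ with $\Lambda^0=0$ has a unique solution on $[0,\infty)$. Take $\lambda^t=\lambda[\Lambda^t]$, and note that $y_j^t=e^{-\Lambda_j^t}$. In the symmetric case the equation is invariant under permutations of the arms, so its unique solution is invariant too.
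\end{proof}

The rates are bounded and continuous in $t$, which justifies the differentiations under the integral sign below. Put $\sigma_j(t)=\int\lambda_j^t\,d\nu_j^t$, so that $\sum_j\sigma_j=1$ and $\frac{d}{dt}G_j=-\sigma_jG_j$. Then
\begin{equation}\label{eq:density}
\prod_jG_j(t)=e^{-t},\qquad \E_t\,g(\bfX)=\E\{Z_t\,g(\bfX)\},\quad\text{where } Z_t=e^t\prod_jy_j^t(X_j)\le e^t .
\end{equation}

\begin{lemma}\label{lem:cost}
For all $j$ and $0\le r\le R$, the function $c_{j,r}^t$ is non-decreasing in $t$, and
\[
\E\,c_{j,r}^t(X_j)\le\E f_{j,r}(\bfX)+\int_0^t\E_sf_{j,r}(\bfX)\,ds .
\]
\end{lemma}

\begin{proof}
The density $y_i^t/G_i(t)$ has logarithmic derivative $\sigma_i-\lambda_i^t$. Summing over $i\ne j$ gives
\[
\partial_tq_{j,r}^t=(1-\sigma_j)\,q_{j,r}^t-b_{j,r}^t .
\]
By \eqref{eq:c},
\[
\partial_tc_{j,r}^t=y_{j,r}^t\,b_{j,r}^t+y_{j,r}^t\,\partial_tq_{j,r}^t=(1-\sigma_j)\,y_{j,r}^t\,q_{j,r}^t .
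\]
By \eqref{eq:mono}, this lies between $0$ and $y_j^t\,q_{j,r}^t$. Moreover,
\[
\int y_j^t\,q_{j,r}^t\,d\nu_j=G_j(t)\,\E_tf_{j,r}\le\E_tf_{j,r}.
\]
Integrate in $t$, starting from $c_{j,r}^0=q_{j,r}^0$.
\end{proof}

\begin{lemma}\label{lem:miss}
Let $A\subset\bbS$ have sections $A_j=\{x:(j,x)\in A\}$, and let $\delta=\Prob\{(\wh j,X_{\wh j})\notin A\}$. For all $t\ge0$,
\[
\prod_j\Big(1-\int_{A_j}c_{j,R}^t\,d\nu_j\Big)\le\exp(-t-1+e^t\delta).
\]
\end{lemma}

\begin{proof}
Define
\[
\alpha_j(t)=\int_{A_j}q_{j,R}^t\,d\nu_j^t,\qquad\beta_j(t)=\int_{A_j}\lambda_j^t\,d\nu_j^t,\qquad H_j(t)=1-\int_{A_j}(1-y_j^t)\,d\nu_j .
\]
Let $\alpha=\sum_j\alpha_j$, $\beta=\sum_j\beta_j$ and $H=\prod_jH_j$. Then $\alpha(0)=1-\delta$, $H(0)=1$ and $H_j\ge G_j$. By \eqref{eq:density},
\[
e^{-t}\alpha(t)=\sum_j\E\Big\{\one_{A_j}(X_j)\,f_{j,R}(\bfX)\prod_iy_i^t(X_i)\Big\}.
\]
Differentiating and applying \eqref{eq:stat}, we get
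\[
\frac{d}{dt}\{e^{-t}\alpha(t)\}=-e^{-t}\sum_j\E_t\Big\{\one_{A_j}(X_j)\,f_{j,R}(\bfX)\sum_i\lambda_i^t(X_i)\Big\}=-e^{-t}\beta(t).
\]
On the other hand, $\frac{d}{dt}H_j=-G_j\beta_j$, so
\[
\frac{d}{dt}H=-\sum_jG_j\beta_j\prod_{i\ne j}H_i\le-e^{-t}\beta(t).
\]
Hence $H-e^{-t}\alpha$ is non-increasing, and
\begin{equation}\label{eq:potential}
H(t)-e^{-t}\alpha(t)\le\delta .
\end{equation}

Since $c_{j,R}^t=1-y_j^t+y_j^t\,q_{j,R}^t$, the $j$th factor in the lemma equals $H_j-G_j\alpha_j$, and it is non-negative. We use $z\le e^{z-1}$, and then $\sum_j(z_j-1)\le\prod_jz_j-1$ for $z_j\ge1$:
\begin{align*}
\prod_j(H_j-G_j\alpha_j)=e^{-t}\prod_j\Big(\frac{H_j}{G_j}-\alpha_j\Big)
&\le\exp\Big\{-t+\sum_j\Big(\frac{H_j}{G_j}-1\Big)-\alpha\Big\}\\
&\le\exp(-t+e^tH-1-\alpha).
\end{align*}
The lemma follows from \eqref{eq:potential}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
\begin{proof}
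{\it Parts (i) and (ii) under \eqref{eq:gamma}.} Use the policy $c^{t_0}$ with $t_0=\log(1/\eta)$. Summing Lemma \ref{lem:cost} over $j$ and $r<R$, and using \eqref{eq:density}, we get
\[
\E T'\le\E T+\int_0^{t_0}\E(Z_tT)\,dt\le\E T+\int_0^{t_0}\CVaR_{e^{-t}}(T)\,dt=C_\eta(T).
\]
Summing only over $j$, at depth $r-1$, gives the bound on $\E|\bbJ_r|$.

By independence, the probability in (ii) equals
\begin{equation}\label{eq:miss}
\prod_j\Big(1-\int_{A_j}c_{j,R-1}\,d\nu_j\Big)
\end{equation}
with $c=c^{t_0}$. For $t\le t_0$ we have $c_{j,R-1}^{t_0}\ge c_{j,R}^t$, by \eqref{eq:mono} and Lemma \ref{lem:cost}. Lemma \ref{lem:miss} with $e^{-t}=\max(\eta,\delta)$ now gives the bound $\Psi_\eta(\delta)$.

\smallskip
{\it Parts (i) and (ii) in general.} For $0<\gamma<1/K$, define a policy $\cA^\gamma$ as follows. With probability $1-K\gamma$ it runs $\cA$. Otherwise it picks a uniformly random arm, pulls it $R$ times and recommends it. Its functions $f_{j,r}^\gamma=(1-K\gamma)f_{j,r}+\gamma$ satisfy \eqref{eq:gamma}, because $K\ge2$.

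By (F2) and (F3), $\sum_jf_{j,r}\ge1$, and so $\sum_jf_{j,r}^\gamma\le\sum_jf_{j,r}$ pointwise. The policy $c^{(\gamma)}$ built from $\cA^\gamma$ therefore satisfies (i) with the variables $T$ and $B_r$ of $\cA$. It satisfies (ii) with $\delta$ changed by at most $K\gamma$.

Choose a sequence $\gamma\to0$ along which each $c_{j,r}^{(\gamma)}$ converges weakly in $L^2(\nu_j)$. Closed convex sets are weakly closed. So, almost everywhere, the limits $c_{j,r}$ lie in $[0,1]$, are non-increasing in $r$, and depend only on the first $r$ entries. We choose versions with the last property, clip them to $[0,1]$ and take running minima in $r$. All three properties then hold everywhere. The expected batch sizes and the product \eqref{eq:miss} are weakly continuous, and $\Psi_\eta$ is continuous. Hence the limit satisfies (i), and it satisfies (ii) for every $A$. Each step preserves symmetry.

\smallskip
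{\it Part (iii).} The function $\Psi_\eta$ is convex, with $\Psi_\eta(0)=\eta/e$ and $\Psi_\eta(1)=1$. Therefore
\begin{equation}\label{eq:chord}
1-\Psi_\eta(\delta)\ge(1-\eta/e)(1-\delta).
\end{equation}
A selection rule is a vector $(s_j)$ of non-negative functions of the survivors and their rewards, with $\sum_js_j\le1$ and with $s_j=0$ when $j\notin\bbJ_R$. These rules form a convex, weakly compact set in $L^2$. Its image $\mathcal G$ under the map $(s_j)\mapsto(\E(s_j\mid X_j))$ is convex and weakly compact in $\prod_jL^2(\nu_j)$.

Put $g_j=(1-\eta/e)\,\Prob(\wh j=j\mid X_j)$, and take any $\phi\in\prod_jL^2(\nu_j)$. Consider the rule that selects a survivor with the largest $\phi_j(X_j)$, provided this value is positive. By (ii) and \eqref{eq:chord},
\begin{align*}
\sup_{g'\in\mathcal G}\langle\phi,g'\rangle&\ge\int_0^\infty\Prob\{\phi_j(X_j)>v\text{ for some }j\in\bbJ_R\}\,dv\\
&\ge(1-\eta/e)\int_0^\infty\Prob\{\phi_{\wh j}(X_{\wh j})>v\}\,dv\ \ge\ \langle\phi,g\rangle .
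\end{align*}
No hyperplane strictly separates $g$ from $\mathcal G$, so $g\in\mathcal G$. The corresponding rule selects with probability $1-\eta/e$. Given that it selects, $(\wh j',X_{\wh j'})$ has the law of $(\wh j,X_{\wh j})$. In both procedures, the event that $j$ is chosen is independent of $\mu_j$ given $X_j$. The equality in law therefore extends to the means.
\end{proof}

\section{Proof of Corollary \ref{coro:cp} and Theorem \ref{thm:pb}}\label{app:regret}

\noindent{\bf Proof of Corollary \ref{coro:cp}.}
\begin{proof}
Consider any peer-independent policy that treats all arms alike. Suppose an arm has had $s$ successes in $r$ pulls. Given its history and $U_j$, its next reward has mean $m(r,s)$. So the probabilities $P$ and $z$ of this policy satisfy the flow constraints, and its expected cost is $K\sum_{r\ge1}\sum_sP(r,s)$. Let $S_j$ be the sum of the entries of $X_j$. By independence,
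\[
\Phi=\E\max_{j\in\bbJ_R}w(S_j),
\]
where the empty maximum is zero. Conversely, by induction on $r$, every feasible $(P,z)$ is realized by the actions $a=z/P$. Recommending a survivor with the largest $S_j$ then earns at least $\Phi$.

Now take any policy with $T\le T_0$ and make it symmetric. Theorem \ref{thm:main} with $\eta=e^{1-L}$ gives a feasible point of CP-ind. By part (iii), its objective value satisfies
\[
\Phi\ge(1-e^{-L})\,\E\,w(S_{\wh j})=(1-e^{-L})\,\E\,u(\mu_{\wh j}).\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:pb}.}
\begin{proof}
Let $\eta=e^{-L}$ and $\delta=1-\BPB$. Let $j^*$ be the best arm, which is almost surely unique, and let $\mu_{-j}^*=\max_{i\ne j}\mu_i$. Write $F_j$, $F_{-j}$ and $F$ for the distribution functions of $\mu_j$, $\mu_{-j}^*$ and $\mu^*$. Choose $v_0$ with $F(v_0)=\eta$, and put $\omega(v)=1/\max\{F(v),\eta\}$. With $\bfX_{-j}$ denoting the sequences of the other arms, define
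\[
c_{j,r}(x)=\min\big[1,\ \E\{\omega(\mu_{-j}^*)\,f_{j,r}(x,\bfX_{-j})\}\big].
\]
By (F1) and (F2), this is a peer-independent policy.

{\it Cost.} The arms with $\mu_j>v_0$ have total expected cost at most
\[
R\sum_j\{1-F_j(v_0)\}\le-R\log F(v_0)=RL\le LT_0.
\]
If $\mu_j\le v_0$, then $\omega(\mu_{-j}^*)=\omega(\mu^*)$. By independence, the remaining arms have total expected cost at most
\[
\E\Big\{\omega(\mu^*)\sum_j\sum_{r<R}f_{j,r}(\bfX)\Big\}\le T_0\,\E\,\omega(\mu^*)=(1+L)T_0,
\]
where we used that $F(\mu^*)$ is uniform on $[0,1]$.

{\it Survival of the best arm.} Let $v>v_0$. On the event $\mu_{-j}^*<v$, we have $\omega(\mu_{-j}^*)\ge1/F(v)\ge1/F_{-j}(v)$. Whichever term attains the minimum in $c_{j,R-1}$, it follows that
\[
F_{-j}(v)\,c_{j,R-1}(x)\ge\E\big[\one\{\mu_{-j}^*<v\}\,f_{j,R}(x,\bfX_{-j})\big].
\]
Integrate over $(\mu_j,X_j)=(v,x)$ with $v>v_0$, and sum over $j$. This gives
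\[
\Prob(j^*\in\bbJ_R)\ge\Prob(\wh j=j^*,\ \mu^*>v_0)\ge1-\delta-\eta .
\]

{\it Recommendation.} When $\bbJ_R$ is non-empty, let $j^\circ$ be its best arm, and recommend a survivor $\wh j'$ with the largest posterior probability of being $j^\circ$. Events involving $j^\circ$ are taken to fail when $\bbJ_R$ is empty.

Run $\cA$ on the same sequences. Conditioning on all of $\bfX$, all the $U_j$ and the seed of $\cA$ does not change the posterior of the survivors' means, and it determines $\wh j$. Hence
\[
\Prob(\wh j'=j^\circ)\ge\Prob(\wh j=j^\circ)\ge\Prob(\wh j=j^*,\ j^*\in\bbJ_R)\ge1-2\delta-\eta .
\]
Subtracting $\Prob(j^*\notin\bbJ_R)$ gives $\Prob(\wh j'=j^*)\ge1-3\delta-2\eta$.
\end{proof}

\section{Proof of Theorems \ref{thm:sharp} and \ref{thm:free}}\label{app:lower}

For independent events with probabilities $p_j\le\bar p<1$, the inequality $\log(1-p)\ge-p/(1-p)$ gives
\begin{equation}\label{eq:none}
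\Prob(\text{none of them occurs})\ge\exp\Big(-\frac{\sum_jp_j}{1-\bar p}\Big).
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:sharp}.}
\begin{proof}
Throughout, $L$ is fixed and $n\to\infty$.

(a) Let $K=n^2$ and $R=n^3$. Each mean is 1 with probability $1/n$ and 0 otherwise. The policy that pulls every arm once and then keeps one arm with the largest reward has zero regret and cost $T_0=K+R-1$.

If $\E T'\le LT_0$, then $\E|\bbJ_R|\le LT_0/R=L+o(1)$. The events $\{j\in\bbJ_R,\ \mu_j=1\}$ are independent, and each has probability at most $1/n$. By \eqref{eq:none}, with probability at least $e^{-L}-o(1)$ no survivor has mean 1. A uniformly random arm has mean 1 with probability $1/n$. So $\E\mu_{\wh j'}\le1-e^{-L}+o(1)$, while $\E\mu^*\to1$.

(b) Let $K=n^3$, $R=n^2$, $\mu_0=n^{-3}$ and $a=\log L$. Each mean is 1 with probability $a/K$, is $\mu_0$ with probability $1/n$, and is 0 otherwise. The policy pulls all arms in each batch until some arm returns 1, and then keeps one such arm only. If no 1 appears in $R$ batches, it recommends arm 1.

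For $1\le r\le R$ we have $1-(1-\mu_0)^r\ge r\mu_0(1-1/n)$. So the probability of seeing no 1 in the first $r$ batches is at most $\exp\{-a-r(1-1/n)/n\}$. Taking $r=R$ shows that $\Prob(\mu_{\wh j}<\mu_0)\to0$. Summing over $r$ gives
\[
\E T\le T_0:=R+K+\frac{Kne^{-a}}{1-1/n}=\{1+o(1)\}\frac{n^4}{L}.
\]

Take a peer-independent policy with $\E T'\le LT_0$. Let $D_j$, a function of $U_j$, be the number of pulls that arm $j$ would receive if all its rewards were 0. An arm has mean 0 with probability $1-o(1)$, so $\sum_j\E D_j\le\{1+o(1)\}n^4$.

The probability that arm $j$ shows a 1 is at most $a/K+n^{-4}\,\E D_j$. These probabilities tend to zero uniformly in $j$, and their sum is at most $a+1+o(1)$. By \eqref{eq:none}, with probability at least $1/(eL)-o(1)$ no 1 is seen. On that event, each arm has posterior probability at most $a/K+1/n$ of meeting the target. Every recommendation rule therefore fails with probability at least $1/(eL)-o(1)$.
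\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:free}.}
\begin{proof}
Let $h=\ell^{-2}$, $K=\ell^3$, $R=\ell^4$, $T_0=K+R$ and $\theta_j=e^{jh-\ell}\le1$. Arm $j$ is {\it perfect}, with mean 1, with probability $h$. It is {\it flawed}, with mean $e^{-1/R}$, with probability $h\theta_j$. Otherwise its mean is 0.

{\it The adaptive learner.} Pull every arm once, and let $j_1<j_2$ be the first two arms that return 1. Continue pulling $j_1$ until it has $R$ pulls. Recommend $j_1$ if all its rewards are 1, and $j_2$ otherwise. If the required arm does not exist, recommend any arm.

An error requires one of three events: no arm is perfect; $j_1$ is flawed and returns only ones; or $j_1$ and $j_2$ are both flawed. Hence
\begin{align}
\Prob(\mu_{\wh j}<1)&\le(1-h)^K+\sum_j(1-h)^{j-1}h\theta_je^{-1}+\sum_{i<j}(1-h)^{j-2}h^2\theta_i\theta_j\nonumber\\
&\le e^{-\ell}+\ell e^{h-1-\ell}+e^{3h-\ell}=\{e^{-1}+o(1)\}\,\ell e^{-\ell}.\label{eq:adaptive}
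\end{align}
In the last sum we used $\sum_{i<j}h\theta_i\le\theta_j$ for each $j$, and $\sum_jh\theta_j\le e^h$.

{\it Peer-independent policies.} Let $D_j$ now be the number of pulls that arm $j$ would receive if all its rewards were 1. Counting only the pulls of perfect arms gives
\begin{equation}\label{eq:D}
\frac hR\sum_j\E D_j\le\frac{\E T'}{R}\le(1-\zeta)(\ell+1).
\end{equation}
Let $O_j\in(0,\infty]$ be the final posterior odds of $\mu_j<1$ against $\mu_j=1$. These variables are independent. Put $O=\min_jO_j$. Every recommendation rule satisfies
\begin{equation}\label{eq:odds}
\Prob(\mu_{\wh j'}<1)\ge\E\Big(1-\frac1{1+O}\Big)=\int_0^\infty\frac{\Prob(O>v)}{(1+v)^2}\,dv .
\end{equation}

Let $\ell'=\ell-2\log\ell$, and take $v=e^{t-\ell}$ with $0\le t\le\ell'$, so that $v\le h$. The event $O_j\le v$ requires that $D_j\ge1$, that all observed rewards of arm $j$ equal 1, and that $\theta_je^{-D_j/R}\le v$. Given such a value of $D_j$, the probability of observing only ones is $h(1+\theta_je^{-D_j/R})\le h(1+h)$. Therefore
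\[
\Prob(O_j\le v)\le h(1+h)\,\Prob(jh\le t+D_j/R).
\]
Each of these probabilities is at most $2h$. Their sum is at most $(1+h)\{t+V(t)\}$, where
\[
V(t)=h\sum_j\Prob(t<jh\le t+D_j/R).
\]
By \eqref{eq:D}, $\int_0^\infty V(t)\,dt\le(1-\zeta)(\ell+1)$.

Put $\kappa=(1+h)/(1-2h)=1+O(\ell^{-2})$. By \eqref{eq:none}, $\Prob(O>v)\ge\exp[-\kappa\{t+V(t)\}]$. We substitute this into \eqref{eq:odds} and apply Jensen's inequality on $[0,\ell']$:
\begin{align*}
\Prob(\mu_{\wh j'}<1)&\ge\frac{e^{-\ell}}{(1+h)^2}\int_0^{\ell'}e^{-(\kappa-1)t-\kappa V(t)}\,dt\\
&\ge\{1-o(1)\}\,e^{-\ell}\,\ell'\exp\Big\{-\frac{\kappa(1-\zeta)(\ell+1)}{\ell'}\Big\}=\{e^{\zeta-1}-o(1)\}\,\ell e^{-\ell}.
\end{align*}
For large $\ell$, this exceeds \eqref{eq:adaptive} by more than $e^{-\ell}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2017)]{Agarwal17}
A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In \emph{COLT}, 2017.

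\bibitem[Asadpour and Nazerzadeh(2016)]{AN16}
A.~Asadpour and H.~Nazerzadeh. Maximizing stochastic monotone submodular functions. \emph{Management Science}, 62(8), 2016.

\bibitem[Blum and Mansour(2007)]{BM07}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Border(1991)]{Border91}
K.~C. Border. Implementation of reduced form auctions: a geometric approach. \emph{Econometrica}, 59(4), 1991.

\bibitem[Bubeck et~al.(2009)]{BMS09}
S.~Bubeck, R.~Munos and G.~Stoltz. Pure exploration in multi-armed bandits problems. In \emph{ALT}, 2009.

\bibitem[Calinescu et~al.(2011)]{CCPV11}
G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Cao et~al.(2023)]{Cao23}
S.~Cao, S.~He, R.~Jiang, J.~Xu and H.~Yuan. Best arm identification in batched multi-armed bandit problems. arXiv:2312.13875, 2023.

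\bibitem[Dughmi et~al.(2019)]{DKQ19}
S.~Dughmi, D.~Kempe and R.~Qiang. Alea iacta est: auctions, persuasion, interim rules, and dice. In \emph{ITCS}, 2019. arXiv:1811.11417.

\bibitem[Goel et~al.(2010)]{GGM10}
A.~Goel, S.~Guha and K.~Munagala. How to probe for an extreme value. \emph{ACM Transactions on Algorithms}, 7(1), 2010.

\bibitem[Golovin and Krause(2011)]{GK11}
D.~Golovin and A.~Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research}, 42, 2011.

\bibitem[Guha(2026)]{Guha26}
S.~Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

\bibitem[Guha and Munagala(2008)]{GM08}
S.~Guha and K.~Munagala. Sequential design of experiments via linear programming. arXiv:0805.2630, 2008.

\bibitem[Guha and Munagala(2013)]{GM13}
S.~Guha and K.~Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.

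\bibitem[Gupta et~al.(2017)]{GNS17}
A.~Gupta, V.~Nagarajan and S.~Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. In \emph{SODA}, 2017. arXiv:1608.00673.

\bibitem[Jun et~al.(2016)]{Jun16}
K.-S. Jun, K.~Jamieson, R.~Nowak and X.~Zhu. Top arm identification in multi-armed bandits with batch arm pulls. In \emph{AISTATS}, 2016.

\bibitem[Karnin et~al.(2013)]{KKS13}
Z.~Karnin, T.~Koren and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.

\bibitem[Komiyama et~al.(2021)]{Komiyama21}
J.~Komiyama, K.~Ariu, M.~Kato and C.~Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885, 2021.

\bibitem[Wang et~al.(2022)]{WGW22}
W.~Wang, A.~Gupta and J.~Williams. Probing to minimize. In \emph{ITCS}, 2022. arXiv:2111.01955.

\end{thebibliography}
\end{document}
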